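# Chained Resampling with Coherent Shifts: Exact Variance and Convergence of ReSTIR in Still Scenes

Claude

*Autonomous unpublished manuscript*

ReSTIR feeds the output of one resampling pass into the next, so its samples become correlated. The variance theorem of generalized resampled importance sampling (GRIS) [Lin et al. 2022] tolerates correlation, but it depends on the variance of the resampling weight sum. For ReSTIR that quantity is unknown, and the claim that capping confidence weights ensures convergence was left without proof.

We derive the exact variance of any finite network of GRIS passes fed by independent candidates, provided its shift mappings are *coherent*: shifting a path along different routes gives the same result. The formula has one term per node and involves no unknown correlations.

We apply it to still scenes with bounded candidate weights, robust MIS weights, and shifts that preserve common path coordinates. Every finite cap then gives variance bounded in time, geometrically decaying covariance, and $O(1/N)$ mean squared error for the average of $N$ frames. The constants can grow exponentially with the pixel count. We remove that dependence for a reciprocal reuse scheme and for the real-time parameters of Lin et al. Without coherence, variance can diverge despite the cap, yet the frame average still converges almost surely.

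## 1 INTRODUCTION

A real-time path tracer can afford very few new paths per frame. ReSTIR [Bitterli et al. 2020] compensates by repeatedly resampling paths from earlier frames and nearby pixels. After a few frames, many of the candidates at a pixel descend from the same original path.

Lin et al. [2022] show that this reuse is unbiased. Their main variance theorem compares one resampling pass with ideal importance sampling and bounds the excess through $\mathrm{Var}[\sum_i w_i]$, the variance of the weight sum. They control this quantity when the inputs are independent or their correlations are assumed to decay. For ReSTIR with confidence cap $M_c$, they suggest decay by a factor $M_c/(M_c+1)$ per frame and note that a proof is hard (their footnote 11).

We compute the variance of the whole chain. The key observation is that, with coherent shifts, two candidates with a common ancestor are *the same path*, so choosing between them adds no noise. All resampling noise comes from candidates with disjoint histories, whose joint weighted distribution factorizes.

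Our contributions are:

- An exact variance formula for coherent GRIS networks with independent sources (Theorem 1). Even for one pass over $M$ independent inputs with robust weights, it improves the excess-variance bound from order $\sqrt M/|R|$ to order $1/|R|$, where $|R|$ counts the canonical inputs.
- Covariance decay at the suggested rate, for every finite cap, when shifts preserve common coordinates (Theorem 2).
- Examples where capped ReSTIR has variance exponential in the pixel count or, with incoherent shifts, in time (Theorem 3).
- Almost sure convergence of frame averages for arbitrary shifts (Theorem 4).
- Resolution-independent bounds, again in common coordinates, for reciprocal reuse and for three random neighbors within 20 pixels with $M_c\le20$ (Theorems 5 and 6).

Theorems 2–6 concern the still-scene model of Section 5.1.

### 1.1 Paper Roadmap

Section 2 discusses related work, and Section 3 recalls the GRIS bounds. Section 4 presents the variance formula. Section 5 applies it to ReSTIR, and Section 6 identifies configurations whose guarantees do not depend on image size. All proofs are in Appendix A. Appendix B discusses the scope of the assumptions.

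## 2 BACKGROUND

### 2.1 Resampling in Rendering

*Single passes.* Talbot [2005] gives the exact variance of resampled importance sampling for i.i.d. candidates. Lin et al. [2022] allow correlated candidates from different domains, but obtain an inequality. Our formula contains Talbot's as a special case.

*Correlation in ReSTIR.* Sawhney et al. [2024] reduce correlation with Markov chain mutations and analyze covariance in a simplified setting. Junkins et al. [2026] lower error and temporal covariance through neighbor selection. Pan et al. [2024] and Hedstrom et al. [2026] design new MIS weights. Lin et al. [2026] select neighbors reciprocally to reduce cost, an idea we use in Section 6.1. To our knowledge, no earlier work bounds the variance of the full spatiotemporal chain uniformly in time.

### 2.2 Particle Methods

Splitting a particle estimate into martingale increments is standard [Del Moral 2004]. Cérou et al. [2011] express the second moment of a particle filter as a sum over all coalescence patterns of two lineages. Lee and Whiteley [2018] use the factorization over disjoint lineages to estimate variance. Our proof adapts these ideas. The new step is that coherence eliminates every other pattern, on any graph and with path-dependent MIS weights.

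Whiteley et al. [2016] and Heine and Whiteley [2017] study the stability and instability of particle filters with sparse interaction. Their particles move by Markov transitions, whereas ReSTIR's paths are only shifted or replaced.

## 3 GENERALIZED RIS REVIEW

A GRIS pass receives samples $X_i$ with unbiased contribution weights $W_i$. It shifts them to $Y_i=T_i(X_i)$ and selects one, $Y$, with probability proportional to

$$w_i=m_i(Y_i)\,\hat p(Y_i)\,W_i\,J_i(X_i),\qquad\text{then sets}\qquad W_Y=\frac{\sum_i w_i}{\hat p(Y)}.\tag{1}$$

Here $\hat p$ is the target function, $J_i$ is the Jacobian determinant of $T_i$, and the MIS weights $m_i$ sum to one. A failed shift has $w_i=0$, and $W_Y=0$ if all $w_i$ vanish. We write $\|\hat p\|=\int\hat p$ and $\bar p=\hat p/\|\hat p\|$.

Let $\hat p_{\leftarrow i}$ be the target of input $i$ carried into the output domain. That is, $\hat p_{\leftarrow i}(T_ix)=\hat p_i(x)/J_i(x)$, with value zero outside the image of $T_i$. For one canonical input and $k$ neighbors, *defensive pairwise MIS* gives each neighbor

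$$m_i=\frac{k}{k+1}\cdot\frac{\hat p_{\leftarrow i}}{\hat p+k\,\hat p_{\leftarrow i}}\tag{2}$$

and gives the remainder to the canonical input.

Suppose $0\le f\le C_f\hat p$ and the inputs cover the support of $\hat p$. With $V=\mathrm{Var}[\sum_iw_i]$, Theorem 1 of Lin et al. [2022] states that

$$\mathrm{Var}[f(Y)W_Y]\le \mathrm{Var}_{\bar p}[f/\bar p]+b,\qquad b=C_f^2\sqrt V\left(\|\hat p\|+2\sqrt V\right).\tag{3}$$

If $\hat p_i(X_i)W_i\le C$ and $|R|\ge1$ inputs are canonical, their Talbot and pairwise MIS weights give $w_i\le C/|R|$ (their Theorem A.4). For $M$ independent inputs they deduce $V\le C^2M/(4|R|^2)$.

For chained passes, the same weight bound grows by a factor $M/|R|$ per pass. It therefore gives no uniform control of a long chain.

## 4 VARIANCE OF CHAINED GRIS

### 4.1 Resampling Networks

**Definition 4.1.** A *GRIS network* is a finite directed acyclic graph, with parallel edges allowed. Each node $v$ has a $\sigma$-finite domain $\Omega_v$ and outputs a sample $X_v$ with weight $W_v\ge0$.

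- *Sources* have no incoming edges. Their outputs are mutually independent and satisfy $\mathbb E[g(X_u)W_u]=\int_{\Omega_u}g$ for every $g\ge0$.
- *Resampling nodes* have an integrable target $\hat p_v>0$ on $\Omega_v$ and apply Equation 1 with a fresh random number. Each incoming edge $e:u\to v$ carries a shift $T_e$, a bijection between subsets of $\Omega_u$ and $\Omega_v$ with Jacobian $J_e$. It also carries an MIS weight $m_e\ge0$ that vanishes outside the image of $T_e$. These weights sum to one on $\Omega_v$.

**Definition 4.2.** A network is *coherent* if any two directed paths in the graph with the same endpoints compose to the same shift wherever both compositions are defined.

Every tree is coherent. So are networks built from one of the usual rendering shifts (Section 5.1).

### 4.2 Contribution Functions and Backward Walks

We study estimates $F=\sum_v\varphi_v(X_v)W_v$ with integrable $\varphi_v\ge0$. Usually $\varphi_o=f$ at one output node $o$, and all other $\varphi_v$ vanish.

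Define $(L_eg)(x)=m_e(T_ex)\,g(T_ex)\,J_e(x)$, with value zero where the shift fails. Pulling the integrand back through the network gives the *contribution functions*

$$g_u=\varphi_u+\sum_{e:u\to v}L_eg_v.\tag{4}$$

The MIS weights also define a *backward walk*. From the point $y$ at node $v$, it picks an incoming edge $e:u\to v$ with probability $m_e(y)$ and moves to $T_e^{-1}y$ at $u$. It stops at a source. For a single output, $g_u$ is the density with which walks started from $f(y)\,\mathrm dy$ visit $u$.

Let $q_v(y,y')$ be the probability that two independent backward walks, started from $y$ and $y'$ at $v$, share no node other than $v$. Both $g_v$ and $q_v$ are deterministic functions.

### 4.3 Exact Variance

**Theorem 1 (Variance of chained GRIS).** *At each resampling node put $h_v=g_v/\hat p_v$ and*

$$V_v=\frac12\iint q_v(y,y')\,\big(h_v(y)-h_v(y')\big)^2\,\hat p_v(y)\,\hat p_v(y')\,\mathrm dy\,\mathrm dy'.$$

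*In a coherent GRIS network the following identity holds in $[0,\infty]$:*

$$\boxed{\ \mathrm{Var}[F]=\sum_{\text{sources }u}\mathrm{Var}[g_u(X_u)W_u]+\sum_{\text{resampling nodes }v}V_v.\ }\tag{5}$$

*Without coherence, the right-hand side is a lower bound on $\mathrm{Var}[F]$.*

*Proof.* Section A.1. □

Since $q_v\le1$, we have $V_v\le\mathrm{Var}_{\bar p_v}[g_v/\bar p_v]$. However correlated its inputs are, a node in a coherent network adds no more noise than one perfect sample from its target would.

For a single output $o$, this gives the inequality in Equation 3 with

$$b=\sum_{\text{sources }u}\mathrm{Var}[g_u(X_u)W_u]+\sum_{\text{resampling nodes }v\ne o}\mathrm{Var}_{\bar p_v}[g_v/\bar p_v].\tag{6}$$

Neither $V$ nor $C_f$ appears. Choosing $f=\hat p_o$ in Equation 5 also computes $V$ itself.

### 4.4 Special Cases

*One pass.* For $M$ i.i.d. inputs with $m_i=1/M$, we have $g_u=f/M$ and $q_o=1-1/M$, which recovers Talbot's formula.

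For independent inputs with $w_i\le C/|R|$, each $g_u(X_u)W_u$ lies in $[0,C_fC/|R|]$, and their means sum to $I=\int f$. Hence

$$b\le C\,C_f\,I/|R|.$$

So $|R|\to\infty$ suffices for $b\to0$, in place of $|R|/\sqrt M\to\infty$. At a fixed fraction of canonical inputs, the bound improves from order $M^{-1/2}$ to order $M^{-1}$.

*Temporal reuse alone.* Give the history the weight $\rho=M_c/(M_c+1)$. The node $s$ frames in the past then has $g_v=\rho^sf$ and $q_v=2\rho(1-\rho)$. Let $\sigma_0^2$ be the variance of a fresh candidate's estimate and let $\sigma_*^2=\mathrm{Var}_{\bar p}[f/\bar p]$. Summing Equation 5 gives the limiting variance

$$\sigma_*^2+\frac{\sigma_0^2-\sigma_*^2}{2M_c+1}.$$

This equals the variance of one pass over $2M_c+1$ candidates.

## 5 CONVERGENCE OF RESTIR

### 5.1 Formulation

Consider a still scene with $n$ pixels. Pixel $i$ has a target $\hat p_i>0$ on $\Omega_i$, an integrand $0\le f_i\le C_f\hat p_i$, and true value $I_i=\int f_i$. Frame $t=1,2,\dots$ has three stages.

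**(A1) Initial candidates.** Each pixel has a new source on $\Omega_i$, with $\hat p_i(X)W\le C$. In particular, $\|\hat p_i\|\le C$.

**(A2) Temporal reuse.** Each pixel resamples between its previous output and its new candidate, with identity shifts and constant MIS weights $\rho_t$ and $1-\rho_t$. Here $\rho_1=0$ and $\rho_t\le\rho=M_c/(M_c+1)$, with $1\le M_c<\infty$. The cap is reached at some frame $t_0$, so that $\rho_t=\rho$ for $t\ge t_0$.

**(A3) Spatial reuse.** In each of $r\ge1$ passes, every pixel resamples among its own unshifted sample and those of at most $k\ge1$ neighbors, with repeats allowed. Neighbors are chosen independently of all samples and resampling decisions. The MIS weights at pixel $i$ are *robust*, meaning $m_e\le\hat p_{\leftarrow e}/\hat p_i$.

This is the algorithm of Lin et al. [2022, Section 6.3] when all pixels have equal confidence. Their Talbot weights and both of their pairwise families are robust.

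We write $I_i^t$ for the estimate $f_i(Y)W_Y$ at the end of frame $t$, and $\tilde I_i^N=\frac1N\sum_{t\le N}I_i^t$. Some results use the following concrete form of coherence.

**(A4) Common coordinates.** After reparametrization, all $\Omega_i$ are subsets of one measure space. The shifts between pixels $i$ and $j$, in both directions, are the identity on one subset of $\Omega_i\cap\Omega_j$ and fail elsewhere.

GRIS estimates are invariant under reparametrization, and the data that a shift copies supply the coordinates. For reconnection these are the vertices beyond the primary hit. For random replay they are the random numbers. For the hybrid shift they are the reconnection index, the random numbers before it, and the copied remainder of the path.

### 5.2 Every Finite Cap Bounds the Variance

**Theorem 2.** *Assume (A1)–(A4), and let $B=6\,C\,C_f\,I_i\,\big(kr(M_c+1)\big)^n$. For all $t,N\ge1$ and $d\ge0$,*

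$$\boxed{\ \big|\mathrm{Cov}(I_i^t,I_i^{t+d})\big|\le B\left(\frac{M_c}{M_c+1}\right)^{d},\qquad \mathbb E\big[(\tilde I_i^N-I_i)^2\big]\le\frac{(2M_c+1)B}{N}.\ }\tag{7}$$

*Proof.* Section A.3. □

The case $d=0$ bounds the variance of every frame. The decay rate is the one Lin et al. anticipated, obtained here for covariances and with a prefactor.

### 5.3 What a Cap Cannot Guarantee

The constant $B$ is exponential in the pixel count. In general this cannot be avoided, and (A4) cannot simply be dropped.

**Theorem 3.** *Take $r=1$, $k=6$, defensive pairwise MIS, and $M_c\ge17$. Let $\mu=409\rho/385$, which exceeds 1. For every $n\ge3$ there are two instances of (A1)–(A3) with mutually inverse shifts, $C=C_f=I_i=1$, and zero-variance initial candidates, in which*

$$\mathrm{Var}[I_n^t]\ge(1-\rho)^2\left(\frac{\mu^{2s}}{2n(s+1)}-1\right).\tag{8}$$

1. *The first satisfies (A4). Equation 8 holds with $s=n-1$ for all $t\ge t_0+n$.*
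2. *The second is incoherent. Equation 8 holds with $s=t-t_0$ for all $t>t_0$, and the mean squared error of $\tilde I_n^N$ tends to infinity.*

*Proof.* Section A.4. □

The second instance needs only three pixels. It has proper MIS weights, bounded $f/\hat p$, a canonical sample in every pass, and a finite cap. These conditions alone therefore do not guarantee mean-square convergence.

### 5.4 Arbitrary Shifts

Even when the variance diverges, averaging frames gives the correct image.

**Theorem 4.** *Assume (A1)–(A3), with arbitrary shifts. Then $\tilde I_i^N\to I_i$ almost surely. Moreover, $\mathbb E|\tilde I_i^N-I_i|=O(N^{-\delta})$ for some $\delta>0$ depending only on $M_c$, $k$ and $r$.*

*Proof.* Section A.5. □

## 6 DESIGNING RESOLUTION-INDEPENDENT REUSE

### 6.1 Reciprocal Reuse

In Theorem 3, a rare path gains weight as it travels across the image. We can prevent this by making each pixel give up exactly the weight that its neighbors receive.

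Call spatial reuse *reciprocal* if two conditions hold. First, the neighbors in each pass form a simple undirected graph of degree at most $k$. Second, for a fixed $0<\eta\le1$, pixel $i$ gives neighbor $j$ the weight

$$m_j=\frac{\eta}{k}\cdot\frac{\hat p_{\leftarrow j}}{\hat p_i+\hat p_{\leftarrow j}}\tag{9}$$

and keeps the remainder.

The ratio in Equation 9 is Barker's [1965] acceptance probability, and it needs the same evaluations as Equation 2. For $k=1$, Equation 9 is Talbot MIS when $\eta=1$ and defensive pairwise MIS when $\eta=1/2$.

**Theorem 5.** *Assume (A1)–(A4) and reciprocal reuse. Then Equation 7 holds with*

$$\boxed{\ B=C\,C_f\,I_i\,\big(1+\eta\,r\,(M_c+2)\big).\ }$$

*The linear growth of the variance bound in $M_c$ is optimal. For $r=k=1$, fixed $\eta$, and $C=C_f=I_i=1$, the supremum of $\mathrm{Var}[I_i^t]$ over such instances and frames is at least $(1-o(1))\,\eta M_c/16$ as $M_c\to\infty$.*

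*Proof.* Section A.6. □

Choosing $\eta r$ of order $1/M_c$ makes the variance bound independent of the cap as well.

### 6.2 The Real-Time Configuration

The real-time renderer of Lin et al. [2022, Section 8.3] is not reciprocal. Its parameters nevertheless exclude the growth seen in Theorem 3.

**Theorem 6.** *Assume (A1)–(A4), with the pixels a finite subset of $\mathbb Z^2$, $r=1$, $k=3$, defensive pairwise MIS, and $M_c\le20$. Draw all neighbor offsets independently and uniformly from $\{u\in\mathbb Z^2:0<|u|\le20\}$, treating off-screen neighbors as failed shifts. There is an absolute constant $K$ such that, for every scene, resolution, $t$ and $N$,*

$$\mathrm{Var}[I_i^t]\le K\,C\,C_f\,I_i,\qquad \mathbb E\big[(\tilde I_i^N-I_i)^2\big]\le K\,C\,C_f\,I_i/N.$$

*Proof.* Section A.7. □

Our $K$ is very large. The theorem establishes stability but does not predict practical noise levels.

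## 7 CONCLUSION

With coherent shifts, the variance of chained GRIS is a sum of explicit terms, one for each node. In the still-scene model, this gives mean-square convergence for every finite cap when shifts preserve common coordinates. The cap alone ensures almost sure convergence of frame averages. Whether variance also stays bounded as the image grows depends on how spatial reuse is configured.

### 7.1 Future Work

*Animation.* Theorem 1 allows domains and targets that change between frames. Bounds uniform in time would need assumptions on that change.

*Optimizing weights.* Equation 5 is an exact objective for MIS weights and neighbor selection. It also shows that a node adds no noise when $\hat p_v\propto g_v$.

*Sharper constants.* We do not know the largest cap for which Theorem 6 holds, or the best $K$.

## A PROOFS

### A.1 Exact Variance, Theorem 1

Write $\nu_v(g)=g(X_v)W_v$. Order the nodes with the sources first, followed by the resampling nodes in execution order. Let $\mathbb E_v$ denote expectation given everything generated before $v$. For an edge $e:u\to v$, Equation 1 and a change of variables give

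$$\mathbb E_v\big[\mathbf 1\{v\text{ selects }e\}\,\nu_v(g)\big]=\nu_u(L_eg),\qquad \int L_eg=\int m_e\,g.\tag{10}$$

*Routes.* A route $\gamma$ is a directed path in the graph from a source to a node $v$, possibly of length zero. Let $\nu_\gamma(g)$ equal $\nu_v(g)$ if the sample at $v$ arrived along $\gamma$, and zero otherwise. Let $m_\gamma(y)$ be the probability that the backward walk from $y$ at $v$ follows $\gamma$.

If $\gamma$ is a route $\beta$ followed by an edge $e$, Equation 10 gives

$$\mathbb E_v[\nu_\gamma(g)]=\nu_\beta(L_eg),\qquad\int m_\beta\,L_eg=\int m_\gamma\,g.\tag{11}$$

By induction, $\mathbb E\,\nu_\gamma(g)=\int m_\gamma g$. Summing over routes gives $\mathbb E\,\nu_v(g)=\int g$.

*Disjoint routes factorize.* If $\gamma$ and $\gamma'$ share no node, then for $g,g'\ge0$,

$$\mathbb E[\nu_\gamma(g)\,\nu_{\gamma'}(g')]=\int m_\gamma g\int m_{\gamma'}g'.\tag{12}$$

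We use induction on the total length. If both lengths are zero, the claim is the independence of the sources. Otherwise, the later of the two endpoints is a resampling node $v$, say the endpoint of $\gamma$. Then $\nu_{\gamma'}(g')$ is determined before $v$, so Equation 11 removes the last edge of $\gamma$ without changing either side.

A $\sigma$-finite product measure is determined by rectangles. Hence Equation 12 extends to all non-negative functions of the two samples.

*Martingale decomposition.* For each resampling node put

$$\Delta_v=\nu_v(g_v)-\sum_{e:u\to v}\nu_u(L_eg_v).$$

By Equation 10, these terms are integrable and $\mathbb E_v\Delta_v=0$. By Equation 4, their sum telescopes:

$$F=\sum_{\text{sources}}\nu_u(g_u)+\sum_v\Delta_v.$$

The partial sums are conditional expectations of $F$. Thus $F$ is square integrable exactly when the source sum and all increments are, and in that case they are uncorrelated. The source terms are independent. In $[0,\infty]$ we therefore have

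$$\mathrm{Var}[F]=\sum_{\text{sources}}\mathrm{Var}[\nu_u(g_u)]+\sum_v\mathbb E\Delta_v^2.$$

*Evaluating the increments.* Let $Y_e$ and $w_e$ be the candidates and resampling weights at $v$, and let $S=\sum_ew_e$. Given these, $\nu_v(g_v)$ equals $S\,h_v(Y_e)$ with probability $w_e/S$. Hence

$$\mathbb E_v\Delta_v^2=\frac12\sum_{e,e'}w_ew_{e'}\big(h_v(Y_e)-h_v(Y_{e'})\big)^2.$$

Split each term according to the routes $\beta,\beta'$ along which the two samples reached the tails of $e,e'$. By Equation 12 and a change of variables, a node-disjoint pair contributes in expectation

$$\frac12\iint m_{\beta e}(y)\,m_{\beta'e'}(y')\big(h_v(y)-h_v(y')\big)^2\hat p_v(y)\hat p_v(y')\,\mathrm dy\,\mathrm dy'.$$

These contributions sum to $V_v$. All remaining terms are non-negative, which proves the lower bound.

In a remaining term with $w_ew_{e'}>0$, the routes share a node $u$. Both $Y_e$ and $Y_{e'}$ are then images of $X_u$ along directed paths from $u$ to $v$. Coherence gives $Y_e=Y_{e'}$, so the term vanishes. □

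### A.2 Layers of the ReSTIR Network

Given the neighbor choices, ReSTIR is a GRIS network and each $I_i^t$ has mean $I_i$. Variances and covariances are therefore averages of their conditional versions. We condition on these choices unless we explicitly average over them.

Put $S_v=\hat p_v(X_v)W_v$, using the pixel's target at sources too. Robustness gives $w_e\le S_u$ on every edge $e:u\to v$, so each $I_i^t$ is bounded.

A frame consists of $r+2$ *layers*, each with one node per pixel. Assume (A4), fix a coordinate $y$, and write $p_j=\hat p_j(y)$. On the pixels whose domains contain $y$, each spatial pass defines a stochastic matrix $P$. Its entry $P_{ij}$ is the total MIS weight that pixel $i$ gives to pixel $j$.

For the output $I_i^t$, a resampling node $u$ of pixel $j$ in frame $\tau=t-s$ has

$$g_u(y)=c_\tau\,\Pi_{ij}(y)\,f_i(y),\qquad c_\tau=\rho_{\tau+1}\cdots\rho_t\le\rho^s.\tag{13}$$

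Here $\Pi$ is the product of the matrices of the later spatial passes, latest first. It has at most $r(s+1)$ factors. A source has the additional factor $1-\rho_\tau$, and $g_u(y)=0$ if $y\notin\Omega_i$.

Let $g'_u$ be the contribution functions of $I_i^{t+d}$. Since $\Pi$ is stochastic, a layer in frame $\tau\le t$ has $\sum_u\int g_u'\le\rho^dc_\tau I_i$. A source layer again has the additional factor $1-\rho_\tau$.

Polarizing Equation 5 writes $\mathrm{Cov}(I_i^t,I_i^{t+d})$ as a sum over the layers of frames $\tau\le t$. Suppose $g_u\le H\hat p_u$ and $q_u\le\bar q$ throughout a layer, with $\bar q=1$ for sources. Then

$$|\text{contribution of the layer}|\le\bar q\,C\,H\sum_u\int g_u'.\tag{14}$$

For a source, this holds because $\nu_u(g_u)\in[0,CH]$ and $\nu_u(g'_u)\ge0$. For a resampling node, use $|h(y)-h(y')|\le H$, $|h'(y)-h'(y')|\le h'(y)+h'(y')$, and $\|\hat p_u\|\le C$.

### A.3 Finite Caps, Theorem 2

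Fix $y$ and let $Q=kr(M_c+1)$. For each spatial pass put $A_{ij}=p_iP_{ij}/p_j$. Robustness gives $\sum_{j\ne i}A_{ij}\le k$.

Sort the pixels so that $p_{(1)}\le p_{(2)}\le\cdots$. Define a vector $z$ by shortening the large gaps:

$$z_{(1)}=1,\qquad z_{(l+1)}=z_{(l)}\min\{p_{(l+1)}/p_{(l)},\,Q\}.$$

Then $1\le z_j\le Q^{n-1}$. We also have $z_j/z_i\le\max\{p_j/p_i,1/Q\}$ for all $i,j$. This is immediate if $j$ follows $i$ in the order. If $j$ precedes $i$, then $z_i/z_j$ either equals $p_i/p_j$ or is at least $Q$. Consequently,

$$\frac{(Az)_i}{z_i}\le\sum_jP_{ij}+\frac1Q\sum_{j\ne i}A_{ij}\le1+\frac kQ.$$

The same $z$ works for every pass, and $(1+k/Q)^r\le e^{1/(M_c+1)}\le1/\rho$. Hence

$$p_i\Pi_{ij}/p_j\le Q^{n-1}\rho^{-(s+1)}.$$

By Equation 13 and $\rho\ge1/2$, we may take $H=2C_fQ^{n-1}$ in every layer. Summing Equation 14 gives

$$|\mathrm{Cov}(I_i^t,I_i^{t+d})|\le2(r+2)\,CC_fI_i\,Q^{n-1}\rho^d\sum_{s\ge0}\rho^s\le6\,CC_fI_i\,Q^n\rho^d.$$

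The bound on the frame average follows from $\sum_{d\in\mathbb Z}\rho^{|d|}=2M_c+1$. □

### A.4 Lower Bounds, Theorem 3

Place the pixels on a ring. Let $\Omega_i=(0,1)$ and $f_i=\hat p_i=1$, with uniform initial candidates of weight 1. The shift from $i$ to $i+1$ is $x\mapsto9x$ on $(0,1/9)$, and the shift back is its inverse. Each of the six neighbors is independently $i-1$ or $i+1$ with equal probability. This is the second instance.

For the first instance, let both shifts between pixels $n$ and $1$ always fail. Then (A4) holds with coordinate $9^{-i}x$ at pixel $i$.

By Equation 2, a neighbor $i-1$ has weight $2/35$. A neighbor $i+1$ has weight $54/385$ where its shift succeeds. After averaging over neighbors, one spatial step of the backward walk therefore:

- moves from $y$ to $y/9$ at pixel $i-1$ with probability $6/35$;
- moves from $y$ to $9y$ at pixel $i+1$ with probability at most $162/385$;
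- otherwise stays in place.

For a walk started at pixel $n$ in the first instance, this description is valid for the first $n-1$ steps. Each step multiplies the expectation of $y^{-1/2}$ by at least

$$\Lambda=1+2\cdot\frac6{35}-\frac23\cdot\frac{162}{385}=\frac{409}{385}.$$

Start uniformly at pixel $n$. Given the neighbor choices, let $\psi_j$ be the density of the walk at pixel $j$ after $s$ spatial steps. Walks started in $(1/9,1)$ remain above $9^{-s-1}$, so

$$\mathbb E\sum_j\int_{9^{-s-1}}^1\psi_j(x)\,x^{-1/2}\,\mathrm dx\ge\Lambda^s\int_{1/9}^1y^{-1/2}\,\mathrm dy=\frac43\Lambda^s.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_j\int\psi_j^2\ge\frac{16\,\Lambda^{2s}}{9n(s+1)\ln9}\ge\frac{\Lambda^{2s}}{2n(s+1)}.$$

In both instances $t-s+1\ge t_0$. The sources of that frame have contribution functions $(1-\rho)\rho^{s-1}\psi_j$, and $\sum_j(\int\psi_j)^2\le1$. Keeping only these terms in the lower bound of Theorem 1 proves Equation 8.

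Finally, $\rho\Lambda>1$ is equivalent to $24M_c>385$. In the second instance, $\tilde I_n^N\ge I_n^N/N$ shows that the mean squared error diverges. □

### A.5 Arbitrary Shifts, Theorem 4

Let $\mathcal F_t$ contain the samples and resampling decisions up to frame $t$. Fix $\ell\ge1$. Let $Z_t$ equal $I_i^t$ if its sample originated after frame $t-\ell$, and zero otherwise.

The sources after frame $t-\ell$ are independent of $\mathcal F_{t-\ell}$. Applying Equation 11 along each route from these sources gives

$$\mathbb E[Z_t\mid\mathcal F_{t-\ell}]=(1-\rho_{t-\ell+1}\cdots\rho_t)\,I_i,$$

where the product is read as zero for $t\le\ell$. The right-hand side is deterministic. Thus $Z_t$ and $Z_{t'}$ are uncorrelated when $|t-t'|\ge\ell$. Also, $I_i^t-Z_t$ is non-negative with mean at most $\rho^\ell I_i$.

At a temporal node, $S_v$ is a fixed convex combination of its inputs' values. At a spatial node, it is at most the sum of its at most $k+1$ inputs' values. Sources have $S_u\le C$, and the outputs of frame $t-\ell$ have $\mathbb ES_u\le C$.

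By induction, the final $S_v$ of frame $t$ has an $\mathcal F_{t-\ell}$-measurable upper bound $U$ with $\mathbb EU\le C(k+1)^{r\ell}$. Therefore

$$\mathbb EZ_t^2\le C_f\,\mathbb E[UZ_t]\le CC_fI_i(k+1)^{r\ell},$$

and so

$$\mathbb E|\tilde I_i^N-I_i|\le2\rho^\ell I_i+\sqrt{2\ell\,CC_fI_i(k+1)^{r\ell}/N}.$$

For $N\ge2$, choosing $\ell=\lceil\ln N/(2r\ln(k+1))\rceil$ gives the rate $O(N^{-\delta})$.

We finish with the subsequence argument of Etemadi [1981]. For $a>1$, the expected errors are summable along $N=\lceil a^m\rceil$, so the averages converge almost surely along this sequence. Since all frames are non-negative, the lower and upper limits of the full sequence lie in $[I_i/a,\,aI_i]$. Let $a\downarrow1$ through a countable set. □

### A.6 Reciprocal Reuse, Theorem 5

*Upper bound.* By Equation 9, $p_iP_{ij}$ is symmetric in $i$ and $j$. Thus $\sum_ip_iP_{ij}=p_j$ for every pass, and hence $p_i\Pi_{ij}\le p_j$. In Equation 14 we may take $H=C_fc_\tau$, multiplied by $1-\rho_\tau$ for sources.

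Two walks that share no further node must take different first edges. So $\bar q=2\rho_\tau(1-\rho_\tau)$ is valid for temporal nodes. For spatial nodes, $q\le1-(1-\eta)^2\le2\eta$. Frame $\tau$ therefore contributes at most

$$CC_fI_i\,\rho^d\,c_\tau^2\,\big(1-\rho_\tau^2+2\eta r\big).$$

The terms $c_\tau^2(1-\rho_\tau^2)=c_\tau^2-c_{\tau-1}^2$ sum to 1. Also, $\sum_\tau c_\tau^2\le1/(1-\rho^2)\le(M_c+2)/2$. This gives the stated $B$.

*Lower bound.* Let $f_i=\hat p_i=1$ on $(0,1)$, with uniform candidates and identity shifts that succeed only on $(0,1/2)$. In each frame use a single edge, pairing pixel 1 with the other $n-1$ pixels in cyclic order.

Take $t$ large, and consider the spatial node $v$ of pixel 1 in frame $t-s$, where $s\le n-1$. For the output $I_1^t$, we have $h_v=\rho^s$ on $(1/2,1)$ and $h_v=\rho^s(1-\eta/2)^s$ on $(0,1/2)$.

A walk from $(1/2,1)$ never leaves pixel 1. A walk from $(0,1/2)$ leaves immediately with probability $\eta/2$. It can then return only after surviving $n-1$ temporal steps. So $q_v\ge\frac\eta2(1-\rho^{n-1})$ for such pairs, and

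$$V_v\ge\frac\eta8(1-\rho^{n-1})\,\rho^{2s}\big(1-(1-\eta/2)^s\big)^2.$$

Sum over $s$ and let $n\to\infty$. The result is $\frac\eta8\big(M_c/2+O(1/\eta)\big)$. □

### A.7 Real-Time Configuration, Theorem 6

Fix $y$ and let $\lambda=1.10248$, so that $\lambda<(21/20)^2=1.1025$. The main step is to show that the random matrix $P$ of one pass satisfies

$$\mathbb E\sum_ip_i(P\xi)_i^2\le\lambda\sum_ip_i\xi_i^2\qquad\text{for every real vector }\xi.\tag{15}$$

Extend $p$ and $\xi$ by zero to $\mathbb Z^2$. Put

$$D_{ij}=\frac94\cdot\frac{p_j(\xi_j-\xi_i)}{p_i+3p_j}$$

if the shift between $i$ and $j$ succeeds at $y$, and $D_{ij}=0$ otherwise. By Equation 2, $(P\xi)_i-\xi_i$ is the average of $D_{ij}$ over the three neighbors. Write

$$E_i=p_i\xi_i^2,\qquad G_{ij}^\theta=p_i\big(2\xi_iD_{ij}+\theta D_{ij}^2\big).$$

*Step 1: one edge.* We claim that

$$G_{ij}^1+G_{ji}^1\le0.106\,(E_i+E_j),\qquad G_{ij}^{1/3}+G_{ji}^1\le0.09\,(E_i+E_j).\tag{16}$$

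Both are trivial if the shift fails. Otherwise, scale so that $p_i=1$ and $p_j=x$, and set

$$a=\frac{9x}{4(1+3x)},\quad a'=\frac9{4(x+3)},\quad \alpha=\frac{\xi_i+x\xi_j}{\sqrt{1+x}},\quad \beta=\sqrt{\frac x{1+x}}\,(\xi_j-\xi_i).$$

Expanding gives $E_i+E_j=\alpha^2+\beta^2$ and

$$G_{ij}^\theta+G_{ji}^1=2\omega\alpha\beta-(1-\chi^2-\omega^2+\kappa)\beta^2,$$

where $\omega=(a-xa')/\sqrt x$, $\chi=1-a-a'$, and $\kappa=(1-\theta)a^2(1+x)/x$. By the determinant test, this form is at most $\varepsilon(\alpha^2+\beta^2)$ whenever

$$\omega^2+\frac{\varepsilon}{1+\varepsilon}(\chi^2-\kappa)\le\varepsilon.\tag{17}$$

With $\zeta=16x/((1+3x)(x+3))\in(0,1]$, direct substitution gives

$$64\,\omega^2=27\zeta(1-\zeta),\qquad 64\,\chi^2=(2-3\zeta)^2.$$

For $\theta=1$ and $\varepsilon=0.106$, we have $\kappa=0$ and $\varepsilon/(1+\varepsilon)\le0.1$. Then 64 times the left side of Equation 17 is at most

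$$0.4+25.8\zeta-26.1\zeta^2\le6.78<64\varepsilon.$$

For $\theta=1/3$, the inequality $(1+x)(x+3)\ge2(1+3x)$ gives $64\kappa\ge27\zeta$. With $\varepsilon=0.09$, the same quantity is at most

$$27\zeta(1-\zeta)+\tfrac9{109}(4-39\zeta+9\zeta^2)\le0.34+23.8\zeta-26.2\zeta^2\le5.75<64\varepsilon.$$

This proves Equation 16.

*Step 2: triangles.* Let $\mathcal B$ be the set of offsets and $\ell=|\mathcal B|$. Join two lattice points when their difference lies in $\mathcal B$. For independent uniform neighbors $j,l$ of $i$,

$$\mathbb E(P\xi)_i^2-\xi_i^2=\mathbb E_{j,l}\Big[\xi_i(D_{ij}+D_{il})+\tfrac16(D_{ij}^2+D_{il}^2)+\tfrac23D_{ij}D_{il}\Big].$$

In each triangle of the graph, designate as its *middle* one vertex with the median value of $\xi$. If $\{i,j,l\}$ is a triangle with middle $i$, then $D_{ij}D_{il}\le0$, and we set $\theta_{ijl}=1/3$. Otherwise we use $2D_{ij}D_{il}\le D_{ij}^2+D_{il}^2$ and set $\theta_{ijl}=1$. By symmetry in $j$ and $l$,

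$$\mathbb E\sum_ip_i(P\xi)_i^2-\sum_iE_i\le\frac1{\ell^2}\sum_i\sum_{j,l\in i+\mathcal B}G_{ij}^{\theta_{ijl}}.$$

Each edge $\{i,j\}$ has $\ell$ terms in each orientation. Pair them, matching the terms with equal $l$ whenever $l$ completes a triangle. A triangle has only one middle, so Equation 16 applies to every pair.

The better constant applies to both edges at the middle of each triangle, and these two edges touch all three vertices. Let $\pi$ be the fraction of pairs $(u,v)\in\mathcal B^2$ with $v-u\in\mathcal B$. Each vertex lies in $\pi\ell^2/2$ triangles, so the right-hand side above is at most

$$(0.106-0.008\,\pi)\sum_iE_i.$$

*Step 3: counting.* The lattice disc $\mathcal B\cup\{0\}$ has 41 rows and 41 columns. Its columns at $u_1=1,\dots,20$ have sizes

$$39,39,39,39,39,39,37,37,35,35,33,33,31,29,27,25,21,17,13,1.$$

Hence $\ell=1256$ and $\sum_{u\in\mathcal B}(|u_1|+|u_2|)=4\cdot5342=21368$.

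A unit translation loses 41 points of the disc, so translation by $u$ loses at most $41(|u_1|+|u_2|)$. Excluding $v=0$ and $v=u$ gives

$$\pi\ell^2\ge1256\cdot1255-41\cdot21368=700192>0.44\,\ell^2.$$

Since $1.106-0.008\cdot0.44=\lambda$, Equation 15 follows.

*Step 4: summing the layers.* For a layer $s$ frames before the output, $\Pi$ has at most $s+1$ independent factors. Applying Equation 15 repeatedly to the $j$th unit vector gives $\mathbb E[p_i\Pi_{ij}^2]\le\lambda^{s+1}p_j$. Only $(40s+41)^2$ pixels $j$, at most, are within reach of $i$.

Each node's term in Equation 5 is at most $C\int g_u^2/\hat p_u$. For sources this follows from (A1), and for resampling nodes from $q_u\le1$ and $\|\hat p_u\|\le C$. By Equation 13, the expected contribution of the layer is at most

$$C\rho^{2s}\int\frac{f_i^2}{p_i}\sum_j\mathbb E\frac{p_i\Pi_{ij}^2}{p_j}\,\mathrm dy\le CC_fI_i\,e_s,\qquad e_s=(40s+41)^2\lambda^{s+1}\left(\tfrac{20}{21}\right)^{2s}.$$

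The constant $K=3\big(\sum_s\sqrt{e_s}\big)^2$ is finite. There are three layers per frame, which gives the variance bound.

A layer's expected contribution is a positive semidefinite quadratic form in the contribution functions. For $F=\sum_{t\le N}I_i^t$, the triangle inequality therefore bounds it by $CC_fI_i\big(\sum_s\sqrt{e_s}\big)^2$. Summing over the $3N$ layers and dividing by $N^2$ finishes the proof. □

## B CORRECTNESS NOTES

*Inputs of unknown origin.* Equation 3 permits any joint distribution of the inputs, while Theorem 1 uses the network that produced them. When no such network is known, the excess term in Equation 3 can still be halved.

Put $S=\sum_iw_i$ and $h=f/\hat p$. Unbiasedness gives $\|\hat p\|\,\mathbb E[h(Y)^2S]=\int f^2/\bar p$, so the excess variance equals $\mathbb E[h(Y)^2S(S-\|\hat p\|)]$. This is at most

$$\frac{C_f^2}2\,\mathbb E\Big[S(S-\|\hat p\|)+S\,\big|S-\|\hat p\|\big|\Big]\le\frac{C_f^2}2\Big(V+\sqrt{V(V+\|\hat p\|^2)}\Big)\le\frac b2,$$

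where the first inequality is Cauchy–Schwarz and $b$ is as in Equation 3.

*Adaptive reuse.* Under (A3), neighbors may depend on fixed scene data such as depths and normals. Neighbor choices or caps that depend on the current samples are not covered, and neither are Markov chain mutations.

*Color.* All results apply to each color channel separately, with a shared scalar target.
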